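# The Sample Complexity of Nested Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nested sparsity routes a token first to an attention column and then to an expert inside that column. In a one-layer model with fixed dimensions and a fixed target, Chu, Pai, and Ma showed that least squares has asymptotic excess risk $\sigma^2\chi^2_d/T$, and that nesting reduces $d$ by a factor of at most the number of columns. We determine the minimax risk at every sample size, up to constants independent of all dimensions. For signals of size at most $R$, it is $\min\{R^2,(\sigma^2d+R^2k)/T\}$, where a second dimension $k$ counts the weights of a scalar projection of the predictor. The new term changes the comparison between architectures. With width $D$ and expert rank $r$, nesting can save a factor of order $D/r$ in samples even with two columns. We also find the sample complexity under balanced routing, and the exact leading constant in growing dimension in several regimes. Up to a logarithm, the same rate holds with learned routers, softmax attention, and dependent tokens.

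## 1 Introduction

**Nested sparsity.** A mixture-of-experts (MoE) transformer routes tokens among MLPs and shares its attention weights. The Nestor architecture of Chu et al. (2026) divides each layer into $C$ columns, each with its own attention and $E$ experts. Their main theorem compares a *nested* predictor (N), which models this design, with a *flat* predictor (F), which models an MoE transformer. It gives $T\mathcal E(\hat f^s)\rightsquigarrow\sigma^2\chi^2_{d_s}$ for $s\in\{\mathrm N,\mathrm F\}$. The ratio $d_{\mathrm F}/d_{\mathrm N}$ never exceeds $C$, and it is near $2$ when low-rank experts hold most of the weights.

**What the limit leaves open.** In this limit, every expert receives infinitely many samples while the width stays fixed. The theorem gives no sample size at which its conclusion applies, no bound on the expected risk, and no guarantee uniform over targets. It also assumes known routing and linear attention.

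**Our contributions.** We give a finite-sample theory for the same two predictors.

- **Sharp rates** (Theorem 1). We prove matching upper and lower bounds with no logarithmic gap and no conditioning assumption on the weights. The sample advantage of nesting can exceed $C$ by an arbitrarily large factor.
- **A separation on nested data** (Proposition 2). Before its experts have $D$ samples each, the flat least squares problem has bad solutions at every nested target. The nested predictor can succeed with order $r$ samples per expert.
- **Learned routers and softmax attention** (Theorem 3). Removing these two idealizations costs at most a logarithm.

Related work and the origins of our tools are discussed in Appendix A.

## 2 The Model and the Two Predictors

**Data.** We use the model of Chu et al. (2026), with $C\ge2$, $1\le r<D$, and $\sigma>0$.

**Model 1.** A label $j=(c,e)\in[C]\times[E]$ has probability $\omega_j>0$. Independently, the context $X$ has i.i.d. uniform labels $c_1,\dots,c_{S-1}\in[C]$ and i.i.d. contents $z_1,\dots,z_S\in\mathbb R^D$, independent of those labels. The contents have a density and finite moments. The input is $x=(j,X)$, and the response is
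$$y=f^\star(x)+\varepsilon,\qquad f^\star(x)=B^\star_{ce}A^\star_c\sum_{i<S:\,c_i=c}(z_S^\top W^\star_cz_i)\,z_i .$$
Here $W_c^\star\in\mathbb R^{D\times D}$ is invertible, $A_c^\star\in\mathbb R^{r\times D}$ and $B^\star_{ce}\in\mathbb R^{D\times r}$ have rank $r$, and $\varepsilon$ is independent, centered noise with covariance $\sigma^2I$. We observe $T$ independent samples $(x_t,y_t)$.

**Predictors.** The classes $\mathcal M_{\mathrm N}\subset\mathcal M_{\mathrm F}$ consist of the functions
$$f^{\mathrm N}(x)=B_{ce}A_c\sum_{i<S:\,c_i=c}(z_S^\top W_cz_i)z_i,\qquad f^{\mathrm F}(x)=G_{ce}\sum_{i<S}(z_S^\top W_{cc_i}z_i)z_i, \tag{1}$$
with arbitrary weights subject to $\operatorname{rank}G_{ce}\le r$. We have absorbed the flat predictor's shared, full-width value map into $G_{ce}$, which leaves its class unchanged. We call the matrices $W$ *patterns* and the sums in (1) *summaries*. In the nested case we also write $G_{ce}=B_{ce}A_c$.

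Put $\|f\|_j^2=\mathbb E[\|f(x)\|_2^2\mid j]$. The excess risk is $\mathcal E(f)=\sum_j\omega_j\|f-f^\star\|_j^2$, and
$$\mathcal M_s(R)=\{f\in\mathcal M_s:\max_j\|f\|_j\le R\}.$$

**Training.** A *least squares fit* is any $\hat f\in\mathcal M_s$ whose sum of squared residuals is within $\sigma^2$ of the infimum. This slack ensures existence. The *shrunken fit* $\bar f$ multiplies expert $j$ by $\min\{1,R/\|\hat f\|_j\}$. Shrinking uses $R$ and the content distribution, and it stays in the class.

**Assumptions.** In Model 1 we assume $S>C$, so a column receives at least one context token on average. We also assume that, for some $\kappa\ge1$,
$$\mathbb E P(z_1)^4\le\kappa\big(\mathbb E P(z_1)^2\big)^2,\qquad \mathbb E\exp\langle a,\varepsilon\rangle\le\exp(\kappa\sigma^2\|a\|_2^2/2) \tag{2}$$
for all polynomials $P$ of degree at most two and all $a\in\mathbb R^D$. Every content distribution in Model 1 satisfies the first inequality for some $\kappa$, by equivalence of norms. For Gaussian contents and noise, hypercontractivity gives $\kappa=81$ in every dimension.

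Constants $K$, and those hidden in $\asymp$ and $\gtrsim$, depend only on $\kappa$. Constants $K_\eta$ may also depend on $\eta$.

## 3 Theoretical Analysis

This section explains the results. Appendix B contains their precise forms and proofs.

**Two dimensions.** The dimensions found by Chu et al. are
$$d_{\mathrm N}=C\big(D^2+r(D-r)+ErD-1\big),\qquad d_{\mathrm F}=C\big(CD^2+Er(D-r)+ErD-1\big).$$
We introduce
$$k_s=C(p_s+Eq_s),\qquad (p_{\mathrm N},q_{\mathrm N})=(D^2,r),\qquad (p_{\mathrm F},q_{\mathrm F})=(CD^2,D).$$
These satisfy
$$k_s\le C(p_s+ErD)\le d_s\le2C(p_s+ErD)\le 2Dk_s. \tag{3}$$

To see where $k_s$ comes from, project the output onto a vector $g$. A nested expert then enters only through $B_{ce}^\top g\in\mathbb R^r$, whereas a flat expert enters through $G_{ce}^\top g\in\mathbb R^D$. We show that these projections control whether a small error on the training inputs implies a small error on new inputs.

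**Theorem 1 (Informal version of Theorem B.1).** *Over targets in $\mathcal M_s(R)$ and label distributions, the minimax risk has order*
$$\min\Big\{R^2,\ \frac{\sigma^2d_s+R^2k_s}{T}\Big\},$$
*and shrunken least squares attains it. If $R^2\ge\sigma^2D$, the ratio of the two sample complexities has order*
$$\frac{k_{\mathrm F}}{k_{\mathrm N}}=\frac{CD^2+ED}{D^2+Er}.$$

The condition $R^2\ge\sigma^2D$ allows the signal as much energy as the noise. For $C=2$ and $Er\ge D^2$, the displayed ratio is at least $D/(2r)$, although $d_{\mathrm F}/d_{\mathrm N}\le2$.

**Both predictors on the same data.** The flat minimax risk ranges over flat targets. The need for $D$ samples per expert also appears when the target is nested.

**Proposition 2 (Informal version of Proposition B.2).** *With balanced labels and $T\ll CED$, every target of Model 1 has flat least squares fits whose risk after shrinking is at least about $R^2$. On isotropic data, the minimum-norm fit also fails, even when given the true patterns.*

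**Removing the idealizations.** The projection argument applies beyond the predictors (1).

**Theorem 3 (Informal version of Theorem B.3).** *The rate in Theorem 1 remains minimax, up to one logarithmic factor, when both routers are learned, attention is linear or softmax, and the context has an arbitrary bounded distribution.*

## 4 Conclusion

Two counts determine the statistical cost of nested sparsity. The dimension $d$ measures the cost of noise, and $k$ measures the cost of generalizing from finitely many inputs. Sharing a row space among experts saves at most a factor two in the first count, and up to $D/r$ in the second.

Our analysis has limitations. It treats one layer, one head, and top-1 routing, and it requires sub-Gaussian noise where the asymptotic theorem needs only a covariance. We identify the exact constant only when one group of weights dominates. We give no efficient algorithm for the least squares problems, and we do not analyze the implicit bias of training the flat predictor's shared value map.

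# Appendix

## A Related Work

**Experts and attention.** The model, the predictors, the dimensions $d_s$, and the compute accounting are due to Chu et al. (2026). Ghosh et al. (2026) obtain parameter-count rates, up to logarithms, for MoEs with learned routers. They measure error at the training inputs, as do fixed-design results on reduced-rank regression (Bunea et al., 2011). The term $R^2k/T$ does not arise for that loss. Zucker et al. (2026) study minimax estimation of unrouted multi-head interactions with unknown activations.

**Shared representations.** The experts of a column resemble tasks with a common representation (Baxter, 2000). It is known that sharing can reduce the samples needed per task to about the representation's dimension. For scalar regression see Du et al. (2020), Tripuraneni et al. (2020), and Thekumparampil et al. (2021), and for classification see Aliakbarpour et al. (2023). Cai et al. (2026) give sharp rates for estimating the shared subspace.

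The closest result with vector outputs and nonlinear representations is that of Zhang et al. (2024), who also treat transfer and dependent data. In our notation their guarantee requires order $rD$ samples per task, which is too many to separate our two predictors. Our bounds replace this requirement by the optimal order $r$ in the present model.

**Tools.** Lemma B.4 combines Dudley's (1978) packing argument with random hyperplanes, a connection also used by Bilyk and Lacey (2015). Zhang and Kileel (2023) give related covering bounds for polynomial images. Lemma B.6 builds on the small-ball method of Koltchinskii and Mendelson (2015), and its Gaussian averaging is the classical Marcinkiewicz–Zygmund device. Our contribution there is to apply them to scalar projections on all subsets of experts at once, which removes any conditioning assumption. Partitioning weights by routing decisions follows Bartlett et al. (1998) and Ghosh et al. (2026).

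## B Theoretical Analysis

### B.1 Sample and Compute Efficiency

For Gaussian noise and a fixed content distribution, define
$$\mathcal R_s(T,\omega)=\inf_{\tilde f}\sup_{f^\star\in\mathcal M_s(R)}\mathbb E\,\mathcal E(\tilde f),$$
where the infimum is over all estimators. For $0<\delta<1$, put
$$b_s(\delta)=Cp_s\min\{E,1/\delta\}+CE\big(q_s+\log(1/\delta)\big).$$

**Theorem B.1.** *Assume $S>C$ and (2), and let $s\in\{\mathrm N,\mathrm F\}$.*

*(a) For every $\omega$, $f^\star\in\mathcal M_s(R)$, $T\ge1$, and $\zeta\ge0$, with probability at least $1-2\exp(-\zeta)$, all least squares fits satisfy*
$$\mathcal E(\bar f)\le K\,\frac{\sigma^2(d_s+\zeta)+R^2(k_s+\zeta)}{T}.$$

*(b) For every $T\ge1$,*
$$\sup_\omega\mathcal R_s(T,\omega)\asymp\min\Big\{R^2,\frac{\sigma^2d_s+R^2k_s}{T}\Big\}.$$

*(c) For uniform $\omega$ and $0<\delta\le1/200$, the least $T$ with $\mathcal R_s(T,\omega)\le\delta R^2$ satisfies*
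$$T\asymp\frac{\sigma^2d_s}{\delta R^2}+b_s(\delta).$$

*(d) Consider any sequence of problems with uniform $\omega$, Gaussian noise, and bounded $\kappa$. Suppose that $\delta:=\sigma^2d_s/(TR^2)\to0$ and $T/b_s(\delta)\to\infty$. Suppose also that either $ErD\log(CED)=o(p_s)$, or $s=\mathrm N$ and $D\log(CED)=o(Er)$. Then*
$$\mathcal R_s(T,\omega)=(1+o(1))\,\frac{\sigma^2d_s}{T}.$$

*Shrunken least squares attains the upper bounds in (b)–(d). For $s=\mathrm N$, the lower bounds hold even with the rank and invertibility conditions of Model 1.*

**Interpretation of part (a).** The tail bound upgrades the limit of Chu et al. to convergence of all moments. Fix a target of Model 1 with $\max_j\|f^\star\|_j<R$, and use an exact minimizer whenever one exists. Their theorem implies $\bar f=\hat f$ with probability tending to one. Part (a) makes every power of $T\mathcal E(\bar f)$ uniformly integrable, so its moments converge to those of $\sigma^2\chi^2_{d_s}$.

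**Interpretation of parts (b) and (c).** If $R^2\ge\sigma^2D$, then (3) gives $\sigma^2d_s\le2R^2k_s$. The sample ratio therefore has order $k_{\mathrm F}/k_{\mathrm N}$. This holds at every sufficiently small risk level in (b), and at each fixed $\delta$ in (c), with constants then depending on $\delta$.

Chu et al. charge $F_0$ FLOPs per sample and $F_1$ per scored token. With $S_0=F_0/F_1$, the compute multiplier becomes, up to constants,
$$\frac{CD^2+ED}{D^2+Er}\cdot\frac{S_0+S-1}{S_0+(S-1)/C}.$$
It approaches $CD/r$ as $E$ and $S/S_0$ grow. Their asymptotic multiplier is at most $C^2$.

**Interpretation of part (d).** The sample size condition is nearly necessary. Applying (c) at level $2\delta$ shows that the minimax risk exceeds $2\sigma^2d_s/T$ when $T/b_s(\delta)$ is below a small constant.

For an example, take $C=2$, $r=1$, $E=D^3$, $R^2=\sigma^2D$, and $T=\lceil CE\sqrt D\rceil$. The nested minimax risk is then $(1+o(1))R^2/\sqrt D$. The asymptotic formula predicts twice this for the flat predictor, but the flat minimax risk exceeds $R^2/200$ for large $D$.

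### B.2 The Flat Predictor on Nested Data

**Proposition B.2.** *In Model 1, let $\omega$ be uniform.*

*(a) For every target and data set, the supremum of $\mathcal E(\bar f)$ over flat least squares fits is at least $R^2(1-T/(CED))$. If $T<CED$, the supremum of $\mathcal E(\hat f)$ is infinite.*

*(b) Fix any invertible patterns $W_{cc'}$. Almost surely on the event that every expert has at most $D$ samples, some flat predictor with these patterns minimizes the training loss over $\mathcal M_{\mathrm F}$.*

*(c) Suppose the contents are standard Gaussian and each $W_c^\star$ is orthogonal. Let $\tilde f$ be a flat estimator with the true patterns, such that the rows of each $\tilde G_j$ lie in the span of the training summaries of expert $j$. Then*
$$\mathbb E\,\mathcal E(\tilde f)\ge\Big(1-\frac{T}{CED}\Big)\mathcal E(0).$$

Part (b) says that the flat training loss cannot identify the attention patterns at this sample size. Part (c) covers minimum-norm and ridge fits of the expert matrices.

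### B.3 Learned Routers and Softmax Attention

The input is now $X=(z_1,\dots,z_S)$ with $\|z_i\|_2\le2$ and an arbitrary joint distribution. A predictor computes its own labels:
$$c_i=\arg\max_{c'}\ell_{c'}(z_i),\qquad c=c_S,\qquad e=\arg\max_{e'}\ell_{ce'}(Q_cz_S).$$
The affine functions $\ell$ and the matrices $Q_c\in\mathbb R^{q_s\times D}$ are learned, and ties go to the smallest index.

With linear attention the prediction is (1). With softmax attention, the summary averages the admitted tokens with weights proportional to the exponentials of their scores, and is zero if none is admitted. The nested predictor admits $i<S$ when $c_i=c$. The flat predictor admits it when a learned mask weight $\beta_{cc_i}$ is nonnegative, so it still contains the nested predictor.

In each case we require $\|G_{ce}\|_{\mathrm{op}}\le\Lambda R$, where $\Lambda\ge D$. The target belongs to the class and satisfies $\|f^\star(X)\|_2\le R$ almost surely. The risk is $\mathcal E(f)=\mathbb E_X\|f(X)-f^\star(X)\|_2^2$. Here $\bar f$ is a least squares fit with each prediction projected onto the ball of radius $R$, which needs no knowledge of the distribution.

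**Theorem B.3.** *Let $D\ge4$ and $S\ge3$, and let the noise satisfy (2). For either predictor and either kind of attention,*
$$\mathbb E\,\mathcal E(\bar f)\le K\,\frac{\sigma^2d_s+R^2k_s}{T}\,\log(TSCED\Lambda).$$
*With Gaussian noise, every estimator has expected risk $\gtrsim\min\{R^2,(\sigma^2d_s+R^2k_s)/T\}$ for some target and input distribution.*

### B.4 Proof of Theorem B.1

We bound the error at the training inputs, transfer it to new inputs through scalar projections, and obtain lower bounds from linear subfamilies. We drop the subscript $s$ and use three standard facts.

- **Warren's bound** (Goldberg and Jerrum, 1995). Any $n$ polynomials of degree at most $\ell$ in $v$ real variables have at most $(8\mathrm e\ell(1+n/v))^v$ sign vectors in $\{-1,0,1\}^n$. Hence sets defined by one polynomial inequality of bounded degree in $v$ parameters have VC dimension $O(v)$.
- **The VC inequality** (Vershynin, 2018, §8.3, with bounded differences). For $n$ i.i.d. points and a family of VC dimension $v$, with probability at least $1-\exp(-\zeta)$, every set's count is within $K\sqrt{n(v+\zeta)}$ of its mean.
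- **Dudley's inequality** (Vershynin, 2018, §8.1). Let $\xi$ satisfy the noise bound in (2), and let a set $V$ of unit vectors have covering numbers $N(\gamma)$. With probability at least $1-\exp(-\zeta)$,
$$\sup_{w\in V}|\langle\xi,w\rangle|\le K\sigma\Big(\int_0^2\sqrt{\log N(\gamma)}\,d\gamma+\sqrt{1+\zeta}\Big).$$

**Lemma B.4.** *Let $\Phi:\mathbb R^v\to\mathbb R^n$ be polynomial of degree at most $\ell$, and let $V$ be the closure of $\{\Phi(\theta)/\|\Phi(\theta)\|_2:\Phi(\theta)\ne0\}$. For $0<\gamma\le2$, a subset of $V$ with pairwise distances greater than $\gamma$ has at most $(350\ell/\gamma)^{2v}$ points. Consequently, for $\xi$ as above, with probability at least $1-\exp(-\zeta)$,*
$$\sup_{w\in V}|\langle\xi,w\rangle|^2\le K\sigma^2\big(v\log(2\ell)+\zeta\big).$$

*Proof.* Take $N\ge2$ such points. After a small perturbation, they lie in the normalized image itself. A uniformly random hyperplane through the origin strictly separates any two with probability at least $\gamma/4$. By a union bound, some $M=\lceil8\gamma^{-1}\log N\rceil$ hyperplanes separate all pairs.

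Their equations, composed with $\Phi$, thus have at least $N$ sign vectors. With $x=v^{-1}\log N$, Warren's bound gives
$$\exp(x)\le8\mathrm e\ell\,(2+8x/\gamma)\le(128\mathrm e\ell/\gamma)\exp(x/2).$$
This proves the packing bound, and Dudley's inequality gives the second claim. ∎

**Lemma B.5.** *If $f,f^\star\in\mathcal M_{\mathrm F}$ and $g\in\mathbb R^D$, then $u=\langle g,f-f^\star\rangle$ satisfies $\mathbb E[u^4\mid j]\le32\kappa^2\|u\|_j^4$.*

*Proof.* Condition on $j$ and put $n=S-1\ge C$. We have $u=\sum_{i\le n}P_{c_i}(z_S,z_i)$, where each $P_{c'}$ is linear in its first argument and quadratic in its second. Given $z_S$, the summands are i.i.d., with mean $\mu$ and variance $\nu$, say. By (2), their fourth central moment is at most
$$\frac\kappa C\sum_{c'}\big(\mathbb E[(P_{c'}-\mu)^2\mid z_S]\big)^2\le\kappa C\nu^2.$$
Writing $Q=\mathbb E[u^2\mid z_S]=n^2\mu^2+n\nu$, we obtain
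$$\mathbb E[u^4\mid z_S]\le8(n^4\mu^4+3n^2\nu^2+n\kappa C\nu^2)\le32\kappa Q^2.$$
The function $Q$ is a positive semidefinite quadratic form in $z_S$, hence a sum of squares of linear forms. Minkowski's inequality and (2) give $\mathbb EQ^2\le\kappa(\mathbb EQ)^2$. ∎

The next lemma is the main step.

**Lemma B.6.** *Let $f^\star\in\mathcal M(R)$ and $0<\eta\le1/10$. There is a function $\Delta\ge0$ of the training inputs such that every $f\in\mathcal M$, with shrunken version $\bar f$, satisfies*
$$(1-5\eta)\,T\mathcal E(\bar f)\le\sum_{t\le T}\|f(x_t)-f^\star(x_t)\|_2^2+\frac{3R^2}{\eta}\Delta. \tag{4}$$
*Moreover:*

*(i) With probability at least $1-\exp(-\zeta)$, we have $\Delta\le K_\eta(k+\zeta)$.*

*(ii) If $\omega$ is uniform and $T\ge\beta\,b(\delta)$ with $\beta\ge K_\eta$, then $\mathbb E\Delta\le K_\eta\delta T/\beta$.*

*Proof.* *Scalar projections.* Let $\mathcal U=\{\langle g,f-f^\star\rangle:g\in\mathbb R^D,\ f\in\mathcal M\}$ and $M=8\kappa^2/\eta$. For an input $x$ with label $j$, define
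$$\psi_u(x)=\int_0^M\mathbf 1\{u(x)^2\ge\tau\|u\|_j^2\}\,d\tau.$$
Then $\|u\|_j^2\psi_u(x)\le u(x)^2$. Lemma B.5 and the inequality
$$\min\{y,M\}\ge y-y^2/(4M) \tag{5}$$
give $\mathbb E[\psi_u\mid j]\ge1-\eta$. This also holds when $\|u\|_j=0$, since then $\psi_u=M$.

*One set of labels.* Fix a nonempty $J\subset[C]\times[E]$ that meets $C_J$ columns. On inputs with labels in $J$, the function $u$ is determined by the following variables:

- in the nested case, $g$, the relevant $A_c$ and $W_c$, and $B_j^\top g$ for $j\in J$;
- in the flat case, $g$, the relevant $W_{cc'}$, and $G_j^\top g$ for $j\in J$.

There are at most $3pC_J+q|J|$ variables, and $u(x)$ has degree at most three in them. Also $\|u\|_j^2$ is a polynomial of degree at most six. The sets in the definition of $\psi_u$, indexed by $(u,\tau)$, therefore have VC dimension $O(v_J)$ on these inputs, where $v_J=pC_J+q|J|$.

Let $n_J$ count the samples with labels in $J$, and put
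$$N_J=\inf_{u\in\mathcal U}\sum_{t:j_t\in J}\psi_u(x_t).$$
Condition on which samples these are, apply the VC inequality, and integrate over $\tau$. With probability at least $1-\exp(-\zeta)$,
$$N_J\ge(1-\eta)n_J-KM\sqrt{n_J(v_J+\zeta)}\ge(1-2\eta)n_J-K_\eta(v_J+\zeta).$$
With the same probability, Chernoff's bound gives $n_J\ge(1-\eta)T\omega(J)-\zeta/(2\eta)$.

Define $\Delta_J=(1-4\eta)T\omega(J)-N_J$. For some $L=L(\kappa,\eta)\ge1$ and $a=\eta/L$, we have shown
$$\mathbb P\big(\Delta_J/L>v_J-aT\omega(J)+\zeta\big)\le2\exp(-\zeta). \tag{6}$$

*All sets of labels.* Set $\Delta_\emptyset=0$ and $\Delta=\max_J\Delta_J$. Integrating (6) gives
$$\mathbb E\exp(\Delta_J/2L)\le3\exp\big((v_J-aT\omega(J))/2\big).$$
Summing over $J$ and using $C_J\le C$,
$$\mathbb E\exp(\Delta/2L)\le3\exp(Cp/2)\prod_j\Big(1+\exp\frac{q-aT\omega_j}{2}\Big). \tag{7}$$
The right side is at most $3\exp(2k)$, which proves (i).

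For (ii), put $\lambda=T/(CE)\ge1$. Jensen's inequality and (7) give
$$\mathbb E\Delta/T\le K_\eta\big(Cp/T+\exp((q-a\lambda)/2)\big).$$
If $1/\delta\le E$, this suffices, because $Cp/T\le\delta/\beta$ and $\lambda\ge\beta(q+\log(1/\delta))$.

If $1/\delta>E$, then $\lambda\ge\beta(p+q+\log(1/\delta))$. Since $N_J\ge\sum_{j\in J}N_{\{j\}}$, we have $\Delta\le\sum_j(\Delta_{\{j\}})_+$. Each summand is at most $\lambda$, and by (6) it is positive with probability at most $2\exp(p+q-a\lambda)$. Thus $\mathbb E\Delta/T\le2\exp(p+q-a\lambda)$, which again suffices.

*Proof of (4).* Put $\rho=3R^2/\eta$. For $u\in\mathcal U$, let $J_\nu=\{j:\|u\|_j^2>\nu\}$. Then
$$\sum_tu(x_t)^2\ge\int_0^\rho\sum_{t:j_t\in J_\nu}\psi_u(x_t)\,d\nu\ge(1-4\eta)T\sum_j\omega_j\min\{\|u\|_j^2,\rho\}-\rho\Delta. \tag{8}$$
This holds for all $u$ simultaneously. We may therefore take $h=f-f^\star$ and average over $u=\langle g,h\rangle$ with $g\sim\mathcal N(0,I_D)$. The left side averages to $\sum_t\|h(x_t)\|_2^2$.

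The variable $Y_j=\|\langle g,h\rangle\|_j^2$ is a positive semidefinite Gaussian quadratic form. Its mean is $\|h\|_j^2$ and its second moment is at most $3\|h\|_j^4$. Scale it down to have mean $\mu_j=\min\{\|h\|_j^2,4R^2\}$. Then (5), with $\rho$ in place of $M$, yields
$$\mathbb E_g\min\{Y_j,\rho\}\ge\mu_j-3\mu_j^2/(4\rho)\ge(1-\eta)\mu_j.$$
Finally, shrinking is the Hilbert space projection onto a ball of radius $R$ that contains $f^\star$. Hence $\|\bar f-f^\star\|_j^2\le\mu_j$, and (4) follows. ∎

The exact constant needs a finer bound at the training inputs.

**Lemma B.7.** *Let $\Phi_\theta\in\mathbb R^{n\times m}$ have polynomial entries of degree at most two in $\theta\in\mathbb R^v$. Let $y=\mu+\xi$, with $\mu\in\operatorname{ran}\Phi_{\theta^\star}$ and $\xi\sim\mathcal N(0,\sigma^2I_n)$. Suppose $\hat\mu$ minimizes $\|y-\cdot\|_2^2$ over $\bigcup_\theta\operatorname{ran}\Phi_\theta$ to within $\sigma^2$. Then, for $0<\eta<1$,*
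$$\mathbb E\|\hat\mu-\mu\|_2^2\le\sigma^2\big((1+\eta)m+K_\eta v\log(2n)\big).$$

*Proof.* Take $\sigma=1$ and put $H=v\log(2n)$. Let $P_\theta$ project orthogonally onto $\operatorname{ran}\Phi_\theta$. Let $\mathcal P$ be the closure of this family, and let $m_0\le m$ be its largest rank.

Put $\Gamma=\Phi_\theta\Phi_\theta^\top+\tau^2I$. The maps
$$(\theta,\tau)\mapsto(\det\Gamma,\ \Phi_\theta\Phi_\theta^\top\operatorname{adj}\Gamma),\qquad(\theta,\tau)\mapsto(\operatorname{adj}\Gamma)\mu$$
have degree at most $4n$. As $\tau\to0$, their directions tend to those of $(1,P_\theta)$ and $(I-P_\theta)\mu$, when the latter is nonzero. Let $Z$ be the supremum of $|\langle\xi,w\rangle|$ over the unit directions $w$ of the second kind, or zero if there are none. Lemma B.4 gives $\mathbb EZ^2\le KH$.

On the normalized vectors $(1,P)/\sqrt{1+\|P\|_F^2}$, the map recovering $P$ is $4n$-Lipschitz. So Lemma B.4 also gives a $1/n$-net of $\mathcal P$ in Frobenius norm with at most $\exp(KH)$ elements. For each element, $\|P\xi\|_2\le\sqrt{m_0}+\sqrt{2\zeta}$ with probability at least $1-\exp(-\zeta)$. Passing to the net changes $\xi^\top P\xi$ by at most $\|\xi\|_2^2/n$. A union bound shows that $U=\sup_{P\in\mathcal P}\|P\xi\|_2^2$ satisfies
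$$\mathbb EU\le(1+\eta)m_0+K_\eta H.$$

Parameters of rank $m_0$ are dense. Taking a limit of their projections along a sequence tending to $\theta^\star$ gives a deterministic $P_\star\in\mathcal P$ of rank $m_0$ with $P_\star\mu=\mu$. The infimum of the loss is at most $\|(I-P_\star)\xi\|_2^2$.

Let $P=P_\theta$ have $\hat\mu$ in its range, and put $b=\|(I-P)\mu\|_2$. Near-optimality gives $\|\hat\mu-Py\|_2\le1$ and $\|(I-P)y\|_2^2\le\|(I-P_\star)\xi\|_2^2+1$. Expanding the latter,
$$b^2\le2Zb+U-\|P_\star\xi\|_2^2+1.$$
Since $\mathbb E\|P_\star\xi\|_2^2=m_0$, we get $\mathbb Eb^2\le2\eta m_0+K_\eta H$. Now $\|Py-\mu\|_2^2\le U+b^2$, so
$$\|\hat\mu-\mu\|_2^2\le(1+\eta)(U+b^2)+1+1/\eta.$$
Take expectations and rescale $\eta$. ∎

**Lemma B.8.** *Let the noise be Gaussian. Consider $N$ disjoint sets of inputs, called cells, each of probability $w$. On each cell, fix an $m$-dimensional affine space of functions, with coordinates $\theta$ that are orthonormal for the conditional $L^2$ norm. Suppose evaluation at any input is an affine map of $\theta$ of rank at most $\ell$.*

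*Suppose the target class realizes every choice of $\theta\in[-R/\sqrt m,R/\sqrt m]^m$, separately on each cell, by a function that vanishes almost surely elsewhere. Then its minimax risk is at least*
$$NwR^2\max\Big\{\frac1{10+TwR^2/(m\sigma^2)},\ \frac1{13}\,\mathbb P\Big(\mathrm{Bin}(T,w)\le\frac m{2\ell}\Big)\Big\}. \tag{9}$$
*In particular, it is at least $NwR^2/26$ if $Tw\le\frac14\max\{m\sigma^2/R^2,\ m/\ell\}$.*

*Proof.* Projecting an estimator onto the affine spaces cannot increase its risk. Each cell then contributes $w\,\mathbb E\|\hat\theta-\theta\|_2^2$. Put $a=R/\sqrt m$, and use priors with independent coordinates.

For the first bound, use the density $a^{-1}\cos^2(\pi t/2a)$ on $[-a,a]$, whose Fisher information is $\pi^2/a^2$. The data have information $Tw/\sigma^2$ about each coordinate. The van Trees inequality (Gill and Levit, 1995) bounds that coordinate's Bayes squared error below by the reciprocal of the sum of these informations. Summing gives the first bound.

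For the second, use the uniform prior, with coordinate variance $\nu=a^2/3$. Condition on the inputs and on the coordinates of the other cells. If this cell has at most $m/(2\ell)$ samples, the responses depend on $\theta$ only through an orthogonal projection $P\theta$ of rank $m'\le m/2$.

The differential entropy of $\theta$ is $\frac m2\log(12\nu)$, and that of $P\theta$ is at most $\frac{m'}2\log(2\pi\mathrm e\nu)$. Their difference bounds the conditional entropy of $(I-P)\theta$ from below. The Gaussian maximum entropy bound shows that, even given $P\theta$, the mean squared error is at least
$$(m-m')\,\nu\Big(\frac6{\pi\mathrm e}\Big)^{m/(m-m')}\ge\frac{R^2}6\Big(\frac6{\pi\mathrm e}\Big)^2\ge\frac{R^2}{13}.$$
The final assertion follows from (9) and Markov's inequality. ∎

*Proof of Theorem B.1.*

*Part (a).* Condition on the inputs and stack the noise into $\xi$. The vector $h=(f(x_t)-f^\star(x_t))_t$ has degree at most three in at most $2d$ weights, after factoring each flat $G_j$ through $\mathbb R^r$. Let $Z$ be the supremum of $|\langle\xi,h\rangle|/\|h\|_2$ over nonzero such vectors.

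A least squares fit satisfies $\|h\|_2^2\le2\langle\xi,h\rangle+\sigma^2$. By Lemma B.4, with probability at least $1-\exp(-\zeta)$,
$$\|h\|_2^2\le4Z^2+2\sigma^2\le K\sigma^2(d+\zeta). \tag{10}$$
Apply (4) and Lemma B.6(i) with $\eta=1/10$.

*Parts (b) and (c), upper bounds.* For (b), integrate (a) and use $\mathcal E(\bar f)\le4R^2$. For (c), let $T\ge\beta(\sigma^2d/(\delta R^2)+b(\delta))$. Then (4), (10), and Lemma B.6(ii) give $\mathbb E\mathcal E(\bar f)\le K\delta R^2/\beta$. Choose $\beta$ large.

*Three linear families.* We first note that
$$G\ne0\text{ and some pattern of column }c\text{ is nonzero}\ \Longrightarrow\ \|G\cdot\text{summary}\|_{(c,e)}>0. \tag{11}$$
Otherwise the prediction vanishes as a polynomial for every configuration of context labels. Setting all context tokens but one to zero gives $(z_S^\top Wz)\,Gz=0$ identically for each pattern $W$ of the column, a contradiction.

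By (11), the following families have the stated dimensions and satisfy Lemma B.8.

1. Fix a rank-one $G$ and a nonempty $J\subset[E]$. Set $G_{ce}=G\,\mathbf 1\{e\in J\}$ and vary the patterns. The cells are $\{c\}\times J$, with $(m,\ell)=(p,1)$.
2. Fix identity patterns and rank-$r$ maps $A_c$ in the nested class, and vary $B_{ce}$. The cells are single labels, with $(m,\ell)=(rD,D)$.
3. In the flat class, fix identity patterns and $y_0\ne0$, and vary $a_j$ in $G_j=y_0a_j^\top$. The cells are single labels, with $(m,\ell)=(D,1)$.

Unless stated otherwise, we take $J=[E]$.

*Part (b), lower bound.* Among the applicable families, choose one maximizing $H=N\max\{m\sigma^2/R^2,m/\ell\}$. By (3), $\sigma^2d/R^2+k\le6H$.

Keep only its cells in the first $C-1$ columns, of which there are at least $N/2$. Spread mass $\alpha=\min\{1/2,H/(8T)\}$ uniformly over their labels. Put the remaining mass on the last column, where the target is zero. Each cell has $Tw\le H/(4N)$, so Lemma B.8 gives risk at least $\alpha R^2/26$.

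*Part (c), lower bound.* Suppose the minimax risk is at most $\delta R^2$. The first bound in (9), for families 1 and 2, forces $T\gtrsim\sigma^2d/(\delta R^2)$. Family 2 in the nested case, or family 3 in the flat case, forces $T>CEq/4$.

An expert has no samples with probability $(1-1/(CE))^T\ge\exp(-2T/(CE))$. The second bound in (9) therefore forces
$$T\ge\tfrac12CE\log\frac1{13\delta}\ge\tfrac14CE\log\frac1\delta.$$

Finally, use family 1 with $|J|=\lceil27\delta E\rceil\le E$. Its total mass is at least $27\delta$, so Lemma B.8 forces
$$T>\frac{CEp}{4|J|}\ge\frac{Cp}{112}\min\{E,1/\delta\}.$$
These four bounds give the claim.

*Part (d).* The vectors of training predictions lie in a linear space of dimension at most $C^2ED^4$, determined by the inputs. Project the responses onto this space and apply Lemma B.7. We choose the linear coefficients according to the case.

- If the patterns dominate, use the patterns, so $m=Cp$ and $v\le2CErD$.
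- If the nested experts dominate, use the $B_j$, so $m=CErD$ and $v\le2CD^2$.

In both cases $m=(1-o(1))d$ and $v\log(CED)=o(d)$. For fixed $\eta$, Lemma B.6(ii) gives $R^2\mathbb E\Delta=o(R^2\delta T)=o(\sigma^2d)$. Hence (4) yields
$$\limsup\ \sup_{f^\star\in\mathcal M(R)}\frac{T\,\mathbb E\mathcal E(\bar f)}{\sigma^2d}\le\frac{1+\eta}{1-5\eta}.$$
Let $\eta\to0$. In the other direction, (9) for family 1 or 2 gives
$$\mathcal R(T,\omega)\ge\frac{m\sigma^2}{T+10m\sigma^2/R^2}=(1-o(1))\frac{\sigma^2d}T.$$

*Regular targets.* Targets with the rank and invertibility conditions of Model 1 are dense in $\mathcal M_{\mathrm N}(R)$: perturb the weights and rescale slightly. The Gaussian likelihood and the loss are continuous in the weights. By Fatou's lemma, every estimator's risk is lower semicontinuous, so its supremum over this dense subset equals its full supremum. ∎

### B.5 Proof of Proposition B.2

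*Part (a).* Start from any flat least squares fit. If all patterns of a column vanish, replace them by the identity and set its experts to zero. This preserves the function.

Suppose expert $j$ has fewer than $D$ samples. Choose $a\ne0$ orthogonal to its fitted summaries. Choose $b\ne0$ in the column space of $G_j$, or arbitrarily if $G_j=0$. For every $\tau$, the matrix $G_j+\tau ba^\top$ has rank at most $r$ and gives the same training predictions.

By (11), the function $\phi=ba^\top\cdot\text{summary}$ is nonzero, so the unshrunken risk diverges as $|\tau|\to\infty$. The shrunken expert tends to $\pm R\phi/\|\phi\|_j$, and one of these limits is at distance at least $R$ from the target. We can do this separately for each such expert, and at most $T/D$ experts have $D$ or more samples.

*Part (b).* With invertible patterns, every nonzero linear functional of the summary is a nonzero polynomial of the contents, for each label configuration. A summary therefore avoids any fixed hyperplane almost surely. Hence the $n\le D$ summaries of an expert are linearly independent.

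Varying $G_j$ now produces every $D\times n$ prediction matrix of rank at most $r$. No flat predictor can produce any other matrix. The best rank-$r$ approximations of the experts' response matrices thus give a global minimizer.

*Part (c).* The true summary is rotation invariant, with second moment $\nu I$ for some $\nu>0$. Let $P_j$ project onto the span of the training summaries of expert $j$. Then
$$\|\tilde f-f^\star\|_j^2=\nu\|\tilde G_j-G_j^\star\|_F^2\ge\nu\|G_j^\star(I-P_j)\|_F^2.$$
By rotation invariance, $\mathbb EP_j$ is a multiple of $I$, and its trace is at most $T/(CE)$. Take expectations and average over $j$. ∎

### B.6 Proof of Theorem B.3

*Rounding the softmax.* Put $L=\log(TSCED\Lambda)$ and $M=\lceil4S\Lambda TD\rceil$. Subtract the largest admitted score from all admitted scores, exponentiate, and round down to multiples of $1/M$ before normalizing. Call the resulting predictor $f'$.

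The largest unnormalized weight is one, so the normalized weights change by at most $2S/M$ in $\ell_1$. Thus
$$\|f(X)-f'(X)\|_2\le R/(TD). \tag{12}$$
For linear attention, set $f'=f$.

*Counting decisions.* The routers, masks, and patterns have $O(k)$ weights. On at most $2T$ inputs, all labels, masks, and rounded weights are determined by the signs of three kinds of polynomials:

- differences of router scores;
- the mask weights;
- the quantities $a-a'-\log(l/M)$, for $l\in[M]$ and attention scores $a,a'$ under any candidate labels.

There are at most $\exp(KL)$ of these, each of degree at most two. Warren's bound divides the weights into at most $\exp(KkL)$ regions. On each region, the predictions of $f'$ have degree at most three in $O(d)$ variables. As in Lemma B.6, the values of $\langle g,f'-f^\star\rangle$ have degree at most three in only $O(k)$ variables.

*Error at the training inputs.* Let $h$ and $h'$ be the stacked errors of $\hat f$ and $\hat f'$. Let $Z$ be the supremum of the absolute inner product of the noise $\xi$ with the normalized error vectors of rounded predictors. Lemma B.4 and a union bound over the regions give $\mathbb EZ^2\le K\sigma^2dL$, since $k\le d$.

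By (12), $\|h-h'\|_2\le\gamma:=R/(\sqrt TD)$. The least squares inequality becomes
$$\|h\|_2^2\le2Z(\|h\|_2+\gamma)+2\gamma\|\xi\|_2+\sigma^2.$$
Since $\gamma\,\mathbb E\|\xi\|_2\le\sigma R$, it follows that
$$\mathbb E\|h'\|_2^2\le K(\sigma^2dL+R^2). \tag{13}$$

*Error at new inputs.* We use the Pollard–Haussler relative deviation inequality (Haussler, 1992) in the following integrated form. Suppose a class of $[0,1]$-valued functions has a sup-norm $1/T$-net of size at most $\exp(H)$ on every $2T$ points, with $H\ge1$. Then
$$\mathbb E\sup_F\Big(\mathbb E_XF(X)-\frac3T\sum_tF(X_t)\Big)\le\frac{KH}T.$$

Apply this to $F=\min\{u^2/R^2,1\}$ with $u=\langle g,f'-f^\star\rangle$. On each region, the signs of $u(X_t)^2-lR^2/T$, for $l\in[T]$, determine these functions to within $1/T$. Warren's bound allows $H=KkL$.

Now average over standard Gaussian $g$, using
$$\tfrac3{10}\min\{\|a\|_2^2,R^2\}\le\mathbb E_g\min\{\langle g,a\rangle^2,R^2\}\le\|a\|_2^2.$$
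Together with (13), this gives
$$\mathbb E\min\{\|\hat f'(X)-f^\star(X)\|_2^2,R^2\}\le K(\sigma^2d+R^2k)L/T.$$
The upper bound follows from (12) and the pointwise inequality $\|\bar f-f^\star\|_2\le\min\{\|\hat f-f^\star\|_2,2R\}$.

*Lower bound.* Use tokens $z=(c/C,e/E,\tilde z)$, and let $u_0,\dots,u_{D-3}$ be an orthonormal basis for the last $D-2$ coordinates. Affine routers can read the labels, because $2c'c-c'^2$ is maximized at $c'=c$, and likewise for $e$. All other weights ignore the first two input coordinates. The flat mask admits every token. Fix a unit output vector $y_0$.

In the two constructions below, each cell of Lemma B.8 is a single input. Unspecified fine labels equal one, and all tokens have norm at most two.

First, index the cells by $(c,c',a,b)$ with $a,b\in[D-3]$, restricting to $c'=c$ in the nested case. The query has label $c$ and $\tilde z_S=u_a$. The first token has label $c'$ and $\tilde z_1=u_0+u_b$. The others have label $c$ and $\tilde z_i=0$. Set
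$$G_{ce}=Ry_0u_0^\top,\qquad W_{cc'}=\sum_{a,b}\theta_{cc'ab}u_au_b^\top,$$
with $W_c=W_{cc}$ in the nested case. Writing $\theta=\theta_{cc'ab}$, the output is $R\theta y_0$ for linear attention and $Ry_0\exp(\theta)/(\exp(\theta)+S-2)$ for softmax. Each cell can independently take any value in $[R/4,3R/4]\,y_0$. This gives $N\ge Cp/16$ cells with $m=\ell=1$.

Second, index the cells by $(c,e,b)$. The query has labels $(c,e)$ and $\tilde z_S=u_0$. Every other token has label $c$ and $\tilde z_i=u_0+u_b$. With patterns $u_0u_0^\top/(S-1)$, both kinds of attention have summary $z_1$. Taking $G_{ce}=\sum_by_{ceb}u_b^\top$ gives the output $y_{ceb}$.

- In either class, for $1\le b\le\min\{r,D-3\}$, these outputs can be arbitrary vectors of norm at most $R$. This gives $N\ge CEr/3$ and $m=\ell=D$.
- In the flat class, for $1\le b\le D-3$, they can be arbitrary elements of $[-R,R]\,y_0$. This gives $N\ge CED/4$ and $m=\ell=1$.

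In all cases $\|G_{ce}\|_{\mathrm{op}}\le\sqrt DR\le\Lambda R$. Give each cell probability
$$w=\min\Big\{\frac1N,\ \frac{\max\{1,m\sigma^2/R^2\}}{4T}\Big\},$$
and put the remaining mass on the all-zero context, where every predictor vanishes. Lemma B.8 with radius $R/4$ gives risk $\gtrsim\min\{R^2,N(R^2+m\sigma^2)/T\}$. Taking the best construction and using (3) completes the proof. ∎

### B.7 Further Comparisons

**Remark B.9.** The factor $D/r$ concerns the flat class in the main theorem of Chu et al., whose shared value map has full width. They also remark on a variant with a shared value map of width $Cr<D$. Its scalar projections have only $Cr$ private weights per expert, so our proof of Theorem B.1(a) applies to it with $q=Cr$. Likewise, a procedure that knows the data are nested can restrict the flat class to $\mathcal M_{\mathrm N}$. Our separation measures the cost of leaving the shared row space out of the model.

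**Remark B.10.** The lower bound $R^2Cp_s/T$ uses targets whose expert matrices are close to rank one. Well-conditioned targets may need fewer samples to learn their patterns. The obstruction below $CED$ samples in Proposition B.2(a) holds at every target.
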